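# One-Class Leveraging with Optimal Volume: Matching Every Ensemble of Decision Stumps

Claude

*Autonomous unpublished manuscript*

**Abstract— We show that a one-class classifier can match the volume of the best ensemble of decision stumps, for an arbitrary data distribution and an arbitrary fraction ν of outliers. On a grid with d features and M values per feature, our algorithm returns a region of probability at least 1−ν−ε that is no larger than any region of probability 1−ν described by a stump ensemble. No margin is assumed, and the size and weights of the ensemble are unrestricted. The running time is exp(poly(log(dM)/ε)). The result extends to unions of such regions and to convex additive bodies such as balls, boxes and axis-parallel ellipsoids. The main tool is a low-degree majorant for halfspaces whose error is relative, and remains relative after conditioning on known additive statistics.**

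Keywords—**Boosting, one-class classification, minimum volume sets, decision stumps, polynomial approximation**

## I. INTRODUCTION

One-class classification asks for a small region that contains most of the data [1]. Rätsch, Mika, Schölkopf and Müller [2] brought boosting to this task by translating the one-class SVM into a linear program over convex combinations of base hypotheses, with decision stumps as a leading example. Their parameter ν controls the fraction of training points outside the region. Their analysis does not control the size of the region, and they name the trade-off between size and coverage as an obstacle to model selection.

For a fixed coverage, the natural target is the ensemble region of least volume. Estimating it takes few samples [3], [4], but computing it is another matter. The outliers make the problem non-convex. The region usually fills an exponentially small part of the input space, so additive error bounds from supervised learning say nothing about it. Even against Euclidean balls, the best published efficient algorithm that we know loses a volume factor $\exp(\tilde O(\sqrt d))$ [6].

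This paper makes two contributions. The first is a quasi-polynomial algorithm that loses no volume at all, against all stump ensembles. The second is the approximation theorem behind it, which yields a hypothesis space in which a one-class linear program finds the correct volume.

Section II states the result and discusses earlier work. In Section III we leverage product distributions to confine the data to cells of roughly the right size. Section IV derives the linear program and proves the main theorem. Section V treats continuous domains and the dependence on ε. A short conclusion follows.

## II. ONE-CLASS LEVERAGING AND MINIMUM VOLUME

Let $\mathcal X=\{1,\dots,M\}^d$ with $d,M\ge2$. The volume of a set is its cardinality. The sample $\mathbf x_1,\dots,\mathbf x_N$ is drawn independently from an arbitrary distribution $P$ on $\mathcal X$. Appendix I collects the notation.

### A. Stump Ensembles

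A function is *additive* if it has the form $F(\mathbf x)=\sum_i f_i(x_i)$, and a set $\{F\ge\rho\}$ is then an *additive region*. Every function of one feature is a constant plus a linear combination of stumps. Hence the additive regions are exactly the regions described by convex combinations of stumps and their negations.

Let $\mathcal A_k$ be the class of unions of at most $k$ additive regions. For $\nu\in[0,1)$ put
$$V^*=\min\{|A|:\ A\in\mathcal A_k,\ P(A)\ge1-\nu\}.$$

The program of [2] can be far from this benchmark. On $\{\pm1\}^d$, let $x_1=1$ always, and let the other features equal 1 independently with probability 0.99. For $0<\nu<1$ and a large sample, the program puts all its weight on $x_1$, the only stump with margin one, and accepts half of the cube. A Hamming ball of radius $0.02d$ has probability tending to one and is exponentially smaller.

### B. Main Result

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Given $k$, $\nu$, $\varepsilon\in(0,\frac12)$ and samples from any $P$, it runs in time*
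$$\exp\big((k\ln(dM)/\varepsilon)^C\big)$$
*and, with probability at least $1-\varepsilon$, returns a region $S$ with*
$$P(S)\ge1-\nu-\varepsilon\qquad\text{and}\qquad|S|\le V^*.$$
*Membership in $S$ can be decided within the same time bound.*

We count elementary operations on reals at unit cost. Throughout, $L=4+\ln(dM)$, and a quantity is *moderate* if it is at most $(kL/\varepsilon)^{O(1)}$.

### C. Connections to Earlier Work

The statistical theory of minimum volume sets is developed in [3], [4]. Core-set methods [5] approximate the radius of the best ball within $1+\delta$ in time exponential in $1/\delta$, whereas a constant volume ratio needs $\delta=O(1/d)$.

The closest work is that of Gao, Shan, Srinivas and Vijayaraghavan [6]. They obtain the ratio $\exp(\tilde O(\sqrt d))$ against balls in polynomial time, extend this to unions of balls, and prove hardness results for algorithms that must output a ball. We spend quasi-polynomial time and obtain the ratio one against a much larger class. Like theirs, our output need not belong to the class.

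Several ingredients come from elsewhere. Boosting by growing a tree is due to Kearns and Mansour [7], and our Gaussian rounding follows Nemirovski, Roos and Terlaky [8]. The final program adapts $\ell_1$ polynomial regression [9] and its one-sided form [10], with a reference sample as in [11]. Rounded partial sums are familiar from approximate counting [12]. Lemma 6 refines the Kolmogorov–Rogozin–Esseen bound [13] using the antichain idea of Erdős [14]. The Chebyshev construction in Section IV-C is the standard approximation of AND [15].

Low-degree majorants of halfspaces under product measures are known [16], [17]. Their additive error $\delta$ costs a degree polynomial in $1/\delta$. We must work on sets of probability $1/\mathrm{poly}(d)$ or less, where these results give no useful bound. Theorem 5 removes this obstacle.

## III. LEVERAGING PRODUCT DISTRIBUTIONS

We first find the right order of magnitude for the volume. The base learner will close a fraction of the remaining gap in log-volume on a fraction of the sample.

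### A. From Regions to Distributions

**Lemma 2.** *For every nonempty additive region $A$ there is a product distribution $q$ with $q(\mathbf x)\ge e^{-2L}/|A|$ on $A$.*

*Proof:* If $|A|\ge M^d/2$, take the uniform distribution. Otherwise write $A=\{F\ge\rho\}$ and consider $q\propto e^{\lambda F}$. Since $q(A)\to1$ as $\lambda\to\infty$, some $\lambda>0$ gives $q(A)=\frac12$. Put $\pi=\min_Aq$, so that $q\le\pi$ outside $A$.

Draw $\mathbf x,\mathbf y$ independently from $q$. With probability at least $\frac14-\frac18$ we have $\mathbf x\in A$, $\mathbf y\notin A$, and $q_i(y_i)\ge1/(8dM)$ for all $i$. Turn $\mathbf x$ into $\mathbf y$ one coordinate at a time. On this event some step leaves $A$, and it starts at a point of probability at most $8dM\pi$. Each of the $d$ starting points has law $q$, so $\frac18\le d\,|A|\,8dM\pi$. Finally, $64d^2M\le e^{2L}$. ∎

Given a product distribution $q$, define
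$$s_i(a)=\big\lceil d\ln\max\{q_i(a),1/(dM)\}\big\rceil,\qquad p_i(a)\propto e^{s_i(a)/d}.$$
We call such a product $p$ a *model*, and $s(\mathbf x)=\sum_is_i(x_i)$ its *score*. The $s_i(a)$ are integers in $[-dL,0]$. Each normalizing constant is at most $e^{1/d}(1+1/d)\le e^{2/d}$, so
$$p(\mathbf x)\ge e^{-2}q(\mathbf x),\qquad p_i(a)\ge e^{-L}.\tag{1}$$
The uniform distribution is a model.

### B. A Base Learner

Set
$$\gamma=\varepsilon/k,\qquad\kappa=\gamma/(512L^4),\qquad G_0=2/\kappa.$$

**Lemma 3.** *There is an algorithm that takes a model $p$, a number $G\ge G_0$ and a nonempty list of points, and runs in expected time polynomial in the input size and $1/\gamma$. It either fails or returns a model $p'$ with $\ln(p'/p)\ge\kappa G$ on at least a fraction $\gamma/80$ of the points. It does not fail if some product distribution $q$ has $\ln(q/p)\ge G/2$ on at least a fraction $\gamma$.*

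*Proof:* Define centered features $\Phi(\mathbf x)_{ia}=\mathrm I(x_i=a)-p_i(a)$, and put $\tau=G/(4L)$. We learn a kernel on these features by the convex program
$$\begin{array}{ll}\max\limits_{Q\succeq0}&\operatorname{avg}_{\mathbf x}\min\{1,\ \Phi(\mathbf x)^\top Q\,\Phi(\mathbf x)/\tau^2\}\\ \text{s.t.}&Q_{ia,ia}\le1,\qquad\sum_{i,a}p_i(a)Q_{ia,ia}\le G.\end{array}\tag{2}$$
Compute a feasible $Q$ whose value is within $\gamma/2$ of the optimum. Fail if this value is below $\gamma/2$.

Suppose that $q$ exists. Let $u_i=\ln\frac{1+q_i/p_i}{2}$, which lies in $[-\ln2,L]$ by (1). We have $\mathbb E_pe^{u_i}=1$, and $e^u\ge1+u+u^2/4$ for $u\ge-\ln2$. Hence $-\mathbb E_pu_i\ge\mathbb E_pu_i^2/4$. Also $u_i\ge\frac12\ln(q_i/p_i)$ by concavity. With $v=\sum_i\mathbb E_pu_i^2$, a fraction $\gamma$ of the points therefore satisfies
$$\langle\mathbf u,\Phi(\mathbf x)\rangle\ge(G+v)/4.$$
For $\mathbf w=G\mathbf u/(L(G+v))$, the matrix $\mathbf w\mathbf w^\top$ is feasible in (2) and has value at least $\gamma$. So the algorithm does not fail.

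Now suppose that $Q$ has value at least $\gamma/2$. Then at least a fraction $\gamma/4$ of the points has $\Phi^\top Q\Phi\ge\gamma\tau^2/4$. Draw $\mathbf g\sim\mathcal N(0,Q)$. With probability at least 0.95, all coordinates satisfy $g_{ia}^2\le L^2Q_{ia,ia}$. For each of the points just described,
$$\langle\mathbf g,\Phi(\mathbf x)\rangle\ge\sqrt\gamma\,G/(8L)$$
with probability at least 0.15.

Let $\eta=\sqrt\gamma/(16L^3)$ and $q'_i(a)\propto p_i(a)e^{\eta g_{ia}}$. Recall that $e^y\le1+y+y^2$ for $|y|\le1$. When both events occur, it follows that
$$\ln\frac{q'(\mathbf x)}{p(\mathbf x)}\ge\eta\langle\mathbf g,\Phi(\mathbf x)\rangle-\eta^2L^2G\ge2\kappa G.$$
Rounding $q'$ to a model $p'$ costs at most $2\le\kappa G$. Thus the expected fraction of improved points is at least $\gamma/40$. The fraction reaches $\gamma/80$ with probability at least $\gamma/80$, and we repeat the draw until it does. ∎

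### C. Growing the Cells

Fix a guess $V\ge1$ of the optimal volume. The *excess* of $\mathbf x$ under a model $p$ is
$$e(\mathbf x)=\ln\frac1{Vp(\mathbf x)}.$$
Start with the single active cell $\mathcal X$ and the uniform model. In each of $T=\lceil320L/(\gamma\kappa\varepsilon)\rceil$ rounds, treat every active cell as follows.

1. Accept the part with $e\le G_0$, together with its model.
2. Split the rest into the pieces $\{G<e\le2G\}$ for $G=G_0,2G_0,4G_0,\dots$
3. Call the base learner on the sample points in each piece. Discard the piece if it has no sample points or the call fails. Otherwise split it into two active cells: the part with $\ln(p'/p)\ge\kappa G$ receives $p'$, and the other part keeps $p$.

Cells that are still active after round $T$ are discarded.

Let $C_1,\dots,C_J$ be the accepted cells and $p_1,\dots,p_J$ their models. Let $\mathbf s_j(\mathbf x)$ be the vector of scores of the at most $T+1$ models used or proposed on the path to $C_j$.

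**Proposition 4.** *The accepted cells are disjoint, and $J\le(5L)^T$. Moreover:*

*(i) $p_j$ and the indicator of $C_j$ are functions of $\mathbf s_j$.*

*(ii) $p_j\ge e^{-G_0}/V$ on $C_j$.*

*(iii) If $A\in\mathcal A_k$ and $|A|\le V$, at most $2\varepsilon N$ sample points lie in $A\setminus\bigcup_jC_j$.*

*Proof:* The excess starts below $dL$ and never increases. A cell therefore has at most $2L$ pieces, which gives the bound on $J$. Disjointness, (i) and (ii) hold by construction.

Consider one of the regions forming $A$, and its distribution $q$ from Lemma 2. At a point of this region in a piece with parameter $G$,
$$\ln(q/p)\ge e(\mathbf x)-2L\ge G/2.$$
If the call fails, the region thus holds less than a fraction $\gamma$ of the sample points of the piece. Altogether, failed calls discard at most $k\gamma N=\varepsilon N$ points of $A$.

Give each sample point the potential $\ln\max\{1,e(\mathbf x)\}\in[0,2L]$. A point that changes its model loses at least $\kappa/2$. Among the points that remain active after a round, at least a fraction $\gamma/80$ has just changed its model. If more than $\varepsilon N$ points were active at the end, the total loss would exceed $T\varepsilon N\gamma\kappa/160\ge2LN$, which is impossible. ∎

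## IV. FROM CELLS TO A ONE-CLASS LP

The accepted cells can still be too large by a quasi-polynomial factor. To remove it we need a linear space containing a majorant of $\mathbf 1_A$ whose total mass on the cells is almost as small as that of $\mathbf 1_A$. The majorization must hold at every point, because the data may lie wherever an approximation fails.

### A. The Hypothesis Space

Let $p$ be a product distribution with full support, and let $\mathbf s(\mathbf x)=\sum_i\mathbf s_i(x_i)$ be any additive vector-valued function. Expectations in Sections IV-A to IV-C refer to $p$.

Halve $\{1,\dots,d\}$ recursively, as evenly as possible, down to singletons. This gives a binary tree of intervals with $H\le2L$ layers, and the intervals in one layer are disjoint. A *query* is either a coordinate $x_i$ or a partial sum $\mathbf s_I=\sum_{i\in I}\mathbf s_i(x_i)$ over an interval $I$ of the tree.

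A function has *degree at most $D$* if it is a linear combination of functions that each depend on at most $D$ queries. The degree of a product is at most the sum of the degrees.

**Theorem 5.** *Let $A\in\mathcal A_k$, $\delta\in(0,1)$ and $\Gamma\ge1$. There is a function $\Psi\ge\mathbf 1_A$ of degree at most $(kL\Gamma/\delta)^{O(1)}$ such that*
$$\mathbb E[(\Psi-\mathbf 1_A)\,\omega]\le\delta\,\mathbb E[\mathbf 1_A\,\omega]+e^{-\Gamma}\tag{3}$$
*for every $[0,1]$-valued function $\omega$ of $\mathbf s$.*

### B. Removing the Known Part of an Ensemble

We need a relative form of anti-concentration.

**Lemma 6.** *There is an absolute constant $C_1\ge4$ with the following property. Let $Y=\sum_iY_i$ be a finite sum of independent real random variables, and let the $Y_i'$ be independent copies. Let $\Lambda,\Gamma\ge1$ and $\eta\in(0,1]$. If*
$$\sum_i\mathbb E\min\{1,(Y_i-Y_i')^2\}\ge C_1\Lambda^2\Gamma/\eta^2,$$
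*then for every real $y$,*
$$\Pr(y-\Lambda\le Y<y)\le\eta\Pr(Y\ge y)+e^{-\Gamma}.$$

The proof is in Appendix II.

The next lemma is the central step. On every interval of the tree we subtract from $F$ what the partial sum $\mathbf s_I$ predicts. We then choose a scale at which the remainder is small enough for polynomial approximation and large enough for Lemma 6.

**Lemma 7.** *Let $\Lambda,\Gamma,\eta$ be as in Lemma 6, and let $K\ge2C_1H\Lambda^2\Gamma/\eta^2$. Every additive region can be written as $\{F\ge\rho\}$ with*
$$F=\mu(\mathbf s)+\sum_I\Delta_I,$$
*where $I$ ranges over the tree and the following hold.*

*(i) $\Delta_I$ depends on at most two queries, and only on the coordinates in $I$.*

*(ii) $\sum_I\mathbb E\min\{1,\Delta_I^2\}\le12K$.*

*(iii) For every $[0,1]$-valued function $\omega$ of $\mathbf s$,*
$$\mathbb E[\omega\,\mathrm I(\rho-\Lambda\le F<\rho)]\le\eta\,\mathbb E[\omega\,\mathrm I(F\ge\rho)]+2e^{-\Gamma}.$$

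*Proof:* Start with any representation $\{F\ge\rho\}$. Put $F_I=\sum_{i\in I}f_i(x_i)$, and let $F_I'$ be a conditionally independent copy of $F_I$ given $\mathbf s_I$. The function
$$\Theta(t)=\sum_I\mathbb E\min\{1,(F_I-F_I')^2/t^2\}$$
is continuous on $(0,\infty)$ and tends to zero as $t\to\infty$.

If $\Theta$ attains the value $K$, choose $t$ with $\Theta(t)=K$. Otherwise $\Theta<K$ everywhere, and we choose $t$ so small that $F$ has no value in $[\rho-\Lambda t,\rho)$. In both cases divide $F$ and $\rho$ by $t$, so that $t=1$ from now on.

Let $\mu_I(\mathbf s_I)$ be a conditional median of $F_I$ given $\mathbf s_I$, and put $r_I=F_I-\mu_I(\mathbf s_I)$. For a singleton set $\Delta_I=r_I$. For an interval with children $I',I''$ set
$$\Delta_I=r_I-r_{I'}-r_{I''}=\mu_{I'}(\mathbf s_{I'})+\mu_{I''}(\mathbf s_{I''})-\mu_I(\mathbf s_{I'}+\mathbf s_{I''}).$$
The sum of the $\Delta_I$ telescopes to the residual at the root. This proves the decomposition and (i).

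The median property gives $\Pr(|r_I|>z)\le2\Pr(|F_I-F_I'|>z)$ for all $z\ge0$. Hence $\sum_I\mathbb E\min\{1,r_I^2\}\le2K$. Each $\Delta_I$ involves at most three residuals, and each residual occurs at most twice. Since $\min\{1,|\cdot|\}$ is subadditive, Cauchy–Schwarz gives (ii).

For the second choice of $t$, the left side of (iii) is zero. For the first, some layer contributes at least $K/H$ to $\Theta(1)$. Condition on $\mathbf s_I$ for all $I$ in this layer, and on any coordinates that the layer does not cover. This fixes $\omega$, and the $F_I$ of the layer remain independent. The quantity
$$\sum_{I\text{ in the layer}}\mathbb E\big[\min\{1,(F_I-F_I')^2\}\mid\mathbf s_I\big]$$
is a sum of independent $[0,1]$-valued variables with mean at least $K/H$. By Chernoff's bound it is at least $K/(2H)$, except with probability $e^{-K/(8H)}\le e^{-\Gamma}$. Whenever it is that large, apply Lemma 6 conditionally. Multiplying by $\omega$ and averaging gives (iii). ∎

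### C. Constructing the Majorant

*Proof of Theorem 5:* Typically only a few terms $\Delta_I$ are large. We read these exactly and apply a polynomial to the sum of the others.

We use two standard facts. First, for $\alpha,\theta\in(0,\frac12]$ there is a polynomial $\sigma$ of degree at most $C_0\ln(1/\theta)/\alpha$ that maps $[-2,2]$ into $[0,1]$, is at least $1-\theta$ on $[0,2]$, and is at most $\theta$ on $[-2,-\alpha]$. Here $C_0\ge1$ is absolute. This follows from Jackson's theorem and majority amplification (cf. [16]). Second, a polynomial of degree $n$ bounded by one on $[-1,1]$ is bounded by $(2|z|)^n$ for $|z|\ge1$.

*Parameters.* Put $h=kH$, $\theta=e^{-\Gamma}/(15k)$ and $\Gamma'=\ln(1/\theta)$. Set
$$\Lambda=16C_0kh\Gamma',\qquad K=\lceil2C_1H\Lambda^2\Gamma'k^2/\delta^2\rceil,\qquad m=24Kh,\qquad R=C_2(hm)^3,$$
where $C_2$ is a sufficiently large absolute constant.

Write $A=\bigcup_{l=1}^k\{F_l\ge\rho_l\}$. Apply Lemma 7 to each region with $\Gamma'$ and $\eta=\delta/k$, obtaining $F_l=\mu_l(\mathbf s)+\sum_I\Delta_{lI}$. The enlarged set $A^+=\bigcup_l\{F_l\ge\rho_l-\Lambda\}$ satisfies
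$$\mathbb E[(\mathbf 1_{A^+}-\mathbf 1_A)\,\omega]\le\delta\,\mathbb E[\mathbf 1_A\,\omega]+2k\theta.\tag{4}$$

*Large and small terms.* Define
$$B=\{(l,I):|\Delta_{lI}|>1\},\qquad b=|B|,$$
$$\Delta^\circ_{lI}=\Delta_{lI}\,\mathrm I(|\Delta_{lI}|\le1),\qquad Z_l=\sum_I(\Delta^\circ_{lI}-\mathbb E\Delta^\circ_{lI}).$$
Both $b$ and $Z_l$ have degree at most two. Let $W=\max\{b,|Z_1|,\dots,|Z_k|\}$.

Fix $l$ and one layer. The corresponding terms are independent. By Lemma 7(ii), their contribution $b'$ to $b$ satisfies $\mathbb Ee^{b'}\le e^{12(e-1)K}\le e^{21K}$. Their contribution $Z'$ to $Z_l$ satisfies $\mathbb Ee^{\pm Z'}\le e^{12K}$. Different layers may be dependent, but convexity of the exponential gives
$$\mathbb Ee^{W/h}\le(2k+1)e^{21K}\le e^{22K}.\tag{5}$$

*Two polynomials.* Take $\sigma$ with $\alpha=\Lambda/R$. For $|y|\le R$ put $\sigma_y(z)=\sigma((y+z)/R)$. Put $\sigma_y=1$ for $y>R$ and $\sigma_y=0$ for $y<-R$. Then, for $|z|\le R$, the value $\sigma_y(z)$ lies in $[0,1]$. It is at least $1-\theta$ if $y+z\ge0$, and at most $\theta$ if $y+z\le-\Lambda$.

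Let $T_n$ be the Chebyshev polynomial of degree $n=\lceil\sqrt R\rceil$, and put
$$\chi(j)=\left(\frac{T_n(1+(1-j)/R)}{T_n(1+1/R)}\right)^{2\lceil\Gamma'+m\ln(R+1)\rceil}.$$
Then $\chi\ge0$ and $\chi(0)=1$. Since $T_n(1+1/R)\ge2$, we have $\chi\le\theta(R+1)^{-m}$ on $[1,R]$.

The choice of $\Lambda$ gives $2k\deg\sigma\le R/(8h)$. For large $C_2$ we also have $\deg\chi\le R/(8h)$. Thus
$$D_0:=2k\deg\sigma+\deg\chi\le R/(4h).\tag{6}$$

*The majorant.* For a set $U$ of pairs $(l,I)$ define
$$y_l^U=\mu_l(\mathbf s)-\rho_l+\sum_I\mathbb E\Delta^\circ_{lI}+\sum_{I:(l,I)\in U}\Delta_{lI},$$
$$g_U=\frac{1-\prod_l\big(1-\sigma_{y_l^U}(Z_l)\big)}{1-\theta}.$$
The $y_l^U$ together depend on at most $2|U|+1$ queries, and $y_l^B+Z_l=F_l-\rho_l$. Set $\Psi=\Psi_1+\Psi_2$, where
$$\Psi_1=\sum_{|U|\le m}\mathrm I(U\subseteq B)\,\chi(b-|U|)\,g_U^2,\qquad\Psi_2=\Big(\frac bm\Big)^{24K}+\sum_l\Big(\frac{Z_l}m\Big)^{24K}.$$
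The degree of $\Psi$ is $O(m+D_0+K)=O(R)$, as required.

All terms are nonnegative. If $W>m$, then $\Psi_2\ge1$. If $W\le m$ and $\mathbf x\in A$, the term $U=B$ of $\Psi_1$ is at least one. Hence $\Psi\ge\mathbf 1_A$ everywhere.

*The error.* Suppose first that $W\le R$. Then $0\le g_U\le2$ for every $U$. There are at most $(R+1)^m$ terms with $U\subsetneq B$, and they contribute at most $4\theta$. The term $U=B$, if present, is at most $1+6\theta$ on $A^+$ and at most $4k\theta$ elsewhere. Therefore
$$\Psi_1\le\mathbf 1_{A^+}+10k\theta\qquad\text{if }W\le R.\tag{7}$$

If $W>R$, the growth bound for polynomials gives
$$\Psi_1\le16(W+1)^m(2W/R)^{D_0}\le16e^{W/(2h)}.$$
Here we used (6), $\ln(2W/R)\le W/R$, and $m\ln(W+1)\le W/(4h)$. By (5),
$$\mathbb E[\Psi_1\,\mathrm I(W>R)]\le16e^{22K-R/(2h)}\le\theta.\tag{8}$$

Finally, $u\le e^{u-1}$ implies $(W/m)^{24K}\le e^{W/h-24K}$. Hence
$$\mathbb E\Psi_2\le(k+1)e^{-2K}\le(k+1)\theta.\tag{9}$$
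The additive errors in (4) and (7)–(9) total at most $15k\theta=e^{-\Gamma}$. This proves (3). ∎

### D. The Algorithm

Return to the cells of Section III-C. Let $D$ be the degree bound of Theorem 5 for
$$\delta=\varepsilon^2,\qquad\Gamma=G_0+T\ln(5L)+2\ln(1/\varepsilon).$$
Let $\mathcal F$ be the space of functions that vanish outside the accepted cells and agree on each $C_j$ with a function of degree at most $D$ relative to $\mathbf s_j$.

There are at most $3d$ queries per cell, each with at most $M+(d^2L+1)^{T+1}$ values. Both $D$ and $T$ are moderate. So $\mathcal F$ is spanned by $\exp(\text{moderate})$ explicit indicator functions.

To measure volume we draw a reference sample. For $n=1,\dots,N$, choose $j$ uniformly, draw $\mathbf z_n$ from $p_j$, and put
$$c_n=J\,\mathrm I(\mathbf z_n\in C_j)/p_j(\mathbf z_n).$$
By Proposition 4, $c_n\le Je^{G_0}V$. For every $f$ supported on the accepted cells, $\mathbb E[c_nf(\mathbf z_n)]=\sum_{\mathbf x}f(\mathbf x)$. If $J=0$, take all weights to be zero. We solve the linear program
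$$\begin{array}{ll}\min\limits_{f\in\mathcal F,\ \boldsymbol\xi\ge0}&\frac1N\sum_nc_n|f(\mathbf z_n)|\\ \text{s.t.}&f(\mathbf x_n)\ge1-\xi_n,\quad n=1,\dots,N,\\&\frac1N\sum_n\xi_n\le\nu+3\varepsilon.\end{array}\tag{10}$$

The solution is rounded with a hash function $u$ whose values are pairwise independent and uniform on $\{1,\dots,2^a\}/2^a$, where $a=\lceil\log_2(1/\varepsilon)\rceil$. A random affine map over $\mathbb F_2$ provides one.

> **Algorithm 1** Minimum volume leveraging
>
> **argument:** sample $\mathbf x_1,\dots,\mathbf x_N$ and parameters $k,\nu,\varepsilon$
>
> **returns:** a region $S$
>
> 1. If a set of at most $\varepsilon^{-4}$ points has sample frequency at least $1-\nu-\varepsilon$, return a smallest such set, formed from the most frequent points.
> 2. For $V=2^i$, $i=0,\dots,\lceil d\log_2M\rceil$, grow the cells and solve (10). If it is feasible, let $\varphi_V$ be the solution clipped to $[0,1]$, and let $\widehat V$ be the optimal value plus $\varepsilon V$.
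> 3. Let $\varphi$ be the function $\varphi_V$ with the least $\widehat V$. Let $S_0$ consist of the points with frequency at least $\varepsilon^3$.
> 4. Return $S=S_0\cup\{\mathbf x:u(\mathbf x)\le(1-9\varepsilon)\varphi(\mathbf x)\}$.

### E. Proof of Theorem 1

We take $\varepsilon\le1/20$ and prove the theorem with $20\varepsilon$ in place of $\varepsilon$. We show that every guess yields valid estimates, that one guess yields almost optimal volume, and that rounding removes the remaining factor.

*Valid estimates.* For a $[0,1]$-valued class of pseudo-dimension $r$, a sample of size $O((r\ln(1/\alpha)+\ln(1/\beta))/\alpha^2)$ estimates all means within $\alpha$, with probability $1-\beta$ [18]. Clipping the functions of $\mathcal F$ and multiplying by a fixed nonnegative weight leaves the pseudo-dimension at most $\dim\mathcal F$.

The space $\mathcal F$ depends on the sample only through the answers of the base learner. There are $\exp(\text{moderate})$ calls, and each answer is a failure or a table of $dM$ integers in $[-dL,0]$. The logarithm of the number of possible spaces is thus $\exp(\text{moderate})$.

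A union bound now shows that $N=\exp(\text{moderate})$ suffices for the following to hold with probability $1-\varepsilon$. For every feasible guess,
$$\mathbb E_P\varphi_V\ge1-\nu-4\varepsilon,\qquad\sum_{\mathbf x}\varphi_V(\mathbf x)\le\widehat V.\tag{11}$$
In addition, every set of at most $\varepsilon^{-4}$ points has frequency within $\varepsilon^3$ of its probability, and so does a fixed optimal region $A\in\mathcal A_k$.

If Step 1 returns a set, it has probability at least $1-\nu-2\varepsilon$. Its size is at most $V^*$, because either $A$ is a candidate or $V^*>\varepsilon^{-4}$. If Step 1 does not return, then $V^*>\varepsilon^{-4}$, which we assume from now on.

*The right guess.* Consider $V$ with $V^*\le V<2V^*$. On each cell take the majorant $\Psi^{(j)}$ of Theorem 5 for $p_j$, $\mathbf s_j$ and $A$. By Proposition 4(i) and (ii),
$$\omega=\mathbf 1_{C_j}\,e^{-G_0}/(Vp_j)$$
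is an admissible weight in (3). It gives
$$\sum_{\mathbf x\in C_j}\big(\Psi^{(j)}(\mathbf x)-\mathbf 1_A(\mathbf x)\big)\le\varepsilon^2|A\cap C_j|+Ve^{G_0-\Gamma}.$$
Put $f=\sum_j\mathbf 1_{C_j}\Psi^{(j)}\in\mathcal F$ and $A'=A\cap\bigcup_jC_j$. Since the cells are disjoint,
$$f\ge\mathbf 1_{A'},\qquad\sum_{\mathbf x}\big(f(\mathbf x)-\mathbf 1_{A'}(\mathbf x)\big)\le3\varepsilon^2V^*.$$

By Proposition 4(iii), $f$ is feasible in (10) with $\xi_n=\mathrm I(\mathbf x_n\notin A')$. Neither $f$ nor $A'$ depends on the reference sample. By Markov's inequality, $f-\mathbf 1_{A'}$ contributes at most $3\varepsilon V^*$ to the objective. By Hoeffding's inequality, $\mathbf 1_{A'}$ contributes at most $V^*+\varepsilon V$. Each bound fails with probability at most $\varepsilon$.

Thus this guess has $\widehat V\le(1+7\varepsilon)V^*$. By (11), the selected function satisfies
$$\mathbb E_P\varphi\ge1-\nu-4\varepsilon,\qquad\sum_{\mathbf x}\varphi(\mathbf x)\le(1+7\varepsilon)V^*.$$

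*Rounding.* We have $|S_0|\le\varepsilon^{-3}\le\varepsilon V^*$. The size of the hashed set has mean at most $(1-2\varepsilon)V^*$ and variance at most $V^*$. By Chebyshev's inequality, $|S|\le V^*$ except with probability $\varepsilon^2$.

Every point outside $S_0$ has probability at most $2\varepsilon^3$. Over the choice of the hash function, $P(S)$ therefore has mean at least $1-\nu-14\varepsilon$ and variance at most $2\varepsilon^3$. So $P(S)\ge1-\nu-15\varepsilon$ except with probability $2\varepsilon$.

The expected running time is $\exp(\text{moderate})$. Stopping at $1/\varepsilon$ times this bound adds $\varepsilon$ to the failure probability, which remains below $20\varepsilon$. ∎

## V. EXAMPLES AND LIMITS

For $M=2$, Theorem 1 competes with all halfspaces of the Boolean cube, however small their volume. In general it competes with all upper level sets of product distributions. Merging prescribed disjoint groups of $r$ features replaces $M$ by $M^r$. So arbitrary base hypotheses within groups of polylogarithmic size are also covered in quasi-polynomial time.

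### A. Continuous Domains

Call a set an *$r$-body* if it is convex, contains an axis-parallel cube of side $r$, and has the form $\{\mathbf x\in[0,1]^d:\sum_if_i(x_i)\ge\rho\}$ with continuous $f_i$. Examples are balls, boxes, axis-parallel ellipsoids and weighted $\ell_p$-balls.

**Corollary 8.** *For any distribution on $[0,1]^d$, the conclusion of Theorem 1 holds for Lebesgue volume against all unions of at most $k$ $r$-bodies, in time $\exp((k\ln(d/r)/\varepsilon)^{O(1)})$.*

*Proof:* Use a grid with $M=\lceil4kd/(r\varepsilon)\rceil$ intervals per feature. The closed grid cubes meeting a body form an additive region: replace $f_i$ by its maximum on each interval. By convexity, their union lies in the dilation of the body by $1+2/(rM)$ about the center of its inscribed cube. The volume of each body thus grows by a factor of at most $1+\varepsilon/k$, and that of the union by at most $1+\varepsilon$.

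Apply Theorem 1. Cut every selected cube into $\lfloor1/\varepsilon\rfloor$ equal numbered slices, and delete the slice number with the least mass on a fresh sample. This multiplies the volume by at most $1-\varepsilon$ and costs $O(\varepsilon)$ in coverage. Rescaling $\varepsilon$ finishes the proof. ∎

### B. The Dependence on ε

An argument of [9] indicates that a power of $1/\varepsilon$ in the exponent is necessary. On $\{\pm1\}^d$ consider the noisy parity distribution
$$P(\mathbf x)=2^{-d}\Big(1+\tfrac12\prod_{i\in U}x_i\Big),$$
where $U$ is an unknown set of odd size $r$. The top Fourier coefficient of majority on $r$ variables has modulus at least $1/\sqrt{2r}$. Hence one of the two regions $\{\pm\sum_{i\in U}x_i\ge0\}$, each half of the cube, has probability at least $\frac12+\frac1{6\sqrt r}$.

Take $\nu=\frac12-\frac1{6\sqrt r}$ and $\varepsilon=\frac1{12\sqrt r}$. A region as in Theorem 1 then distinguishes $P$ from the uniform distribution with $O(r)$ further samples. A running time $d^{o(1/\varepsilon^2)}$ would therefore detect sparse noisy parities in time $d^{o(r)}$, which is widely conjectured to be impossible (cf. [19]).

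## VI. CONCLUSION

The smallest region described by a stump ensemble can be matched exactly in volume, at an arbitrarily small cost in coverage and without assumptions on the data. Leveraging determines the order of magnitude of the volume. A one-class linear program over partial scores of the learned models removes the remaining factor.

The result is theoretical, and we have not tried to reduce its large exponent. We do not know whether polynomial time is possible for fixed $k$ and $\varepsilon$, or whether the dependence on the resolution $M$ can be avoided. Base hypotheses on overlapping groups of features also remain open.

## APPENDIX

### I. Notation

| Symbol | Meaning |
|---|---|
| $d,\ M,\ N$ | number of features, values per feature, sample size |
| $\nu,\ \varepsilon$ | outlier fraction, coverage slack |
| $\mathcal A_k,\ V^*$ | unions of $k$ additive regions, optimal volume |
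| $L$ | $4+\ln(dM)$ |
| $C_j,\ p_j,\ \mathbf s_j$ | accepted cell, its model, its score vector |
| $T,\ J$ | number of rounds, number of accepted cells |
| $I,\ H$ | interval of the binary tree, number of layers |
| $\mathrm I(\cdot),\ \mathbf 1_A$ | indicator of a statement, indicator of a set |

### II. Proof of Lemma 6

Put $K=C_1\Lambda^2\Gamma/\eta^2$. Generate $Y$ by drawing all pairs $(Y_i,Y_i')$ and choosing one member of each by a fair coin. Given the pairs, $Y$ is a constant plus $\sum_i\pm a_i$, with $a_i=|Y_i-Y_i'|/2$ and independent fair signs. By Chernoff's bound, $\sum_i\min\{1,4a_i^2\}\ge K/2$ except with probability $e^{-K/8}$.

On this event, greedily form $\lfloor K/(34\Lambda^2)\rfloor$ disjoint groups of indices, in each of which these weights total between $16\Lambda^2$ and $17\Lambda^2$. The signed sum of a group has variance at least $4\Lambda^2$, and its fourth moment is at most three times the squared variance. By the Paley–Zygmund inequality, its modulus is at least $\Lambda$ with probability at least $3/16$.

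By Chernoff's bound again, $n\ge cK/\Lambda^2$ groups have modulus at least $\Lambda$, except with probability $e^{-cK/\Lambda^2}$, where $c>0$ is absolute. For large $C_1$, each of the two exceptional probabilities is at most $e^{-\Gamma}/3$.

Condition on everything except the signs of these $n$ group sums. The signs remain independent and fair, and changing one from minus to plus increases $Y$ by at least $2\Lambda$. Generate them by choosing a uniform maximal chain in $\{\pm1\}^n$ and an independent level $\beta\sim\mathrm{Bin}(n,\frac12)$. On any chain, at most one level has $Y\in[y-\Lambda,y)$, and all levels above it have $Y\ge y$. It therefore suffices to prove that, for all $j$,
$$\Pr(\beta=j)\le\eta\Pr(\beta>j)+e^{-\Gamma}/3.\tag{12}$$

Let $z=\sqrt{n(\Gamma+2)}$. If $j>n/2+z$, then (12) follows from Hoeffding's inequality. Otherwise put $r=\lceil2/\eta\rceil$. Since $n\ge cC_1\Gamma/\eta^2$, a large $C_1$ ensures $8r(z+r)\le n$. For $j\le i<j+r$ we then have
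$$\frac{\Pr(\beta=i+1)}{\Pr(\beta=i)}=\frac{n-i}{i+1}\ge1-\frac{4(z+r)}n\ge1-\frac1{2r}.$$
Each of the $r$ levels above $j$ thus has probability at least $\frac12\Pr(\beta=j)$. This gives (12). ∎
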